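# Optimal Kantorovich Deconvolution in Finite Mixtures of Smooth Kernels with Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery, in the Kantorovich metric, of a mixing distribution with at most $N\ge2$ atoms in a compact interval, from $n$ observations of a location mixture. The kernel is infinitely differentiable and satisfies a tail condition, but it may have separated zeros of bounded order. The zeros define an index with four possible values, for which the minimax rates are $n^{-1/(4N-2)}$, $n^{-1/(4N-3)}$, $n^{-1/(4N-5)}$ and $n^{-1/(4N-6)}$. In the last two cases the upper bound uses a non-aliasing condition, which holds on short intervals and cannot be dropped in general. For the Fejér kernel the rate is $n^{-1/(4N-3)}$ on every interval, which is faster than the Heinrich–Kahn rate. Under the same conditions, priors with polynomial small ball probabilities attain these rates uniformly, up to a logarithmic factor.

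**Key words:** Fejér kernel, finite mixture, Hellinger distance, Kantorovich metric, minimax lower bound, mixing distribution, posterior distribution

## 1 Introduction

How well a finite mixing distribution can be estimated is usually regarded as settled once the kernel is smooth. We show that the answer also depends on where the kernel vanishes. Let $k$ be a probability density on $\mathbb R$, let $\mathcal Y=[0,L]$ with $L>0$, and let $\mathcal G_N$ be the set of probability measures on $\mathcal Y$ with at most $N\ge2$ atoms. We observe a sample $X^{(n)}=(X_1,\dots,X_n)$ from the law $P_G$ with density
$$p_G(x):=\int k(x-y)\,dG(y),\qquad G\in\mathcal G_N .$$
The minimax risk in the Kantorovich metric $W_1$ is
$$R_n:=\inf_{\hat G}\sup_{G\in\mathcal G_N}E_GW_1(\hat G,G).$$

Following Chen [1] and Ishwaran *et al.* [4], Scricciolo [10] obtains posterior contraction at the rate $(\log n/n)^{1/4}$ at a fixed mixing distribution, and describes the exponent as optimal. Her conditions on the kernel are Lipschitz conditions and strong identifiability. They do not involve likelihood ratios, so they admit kernels with zeros. We ask what the best rate is for such kernels.

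Heinrich and Kahn [3] corrected the optimality claim in [1]: for regular kernels the minimax rate is $n^{-1/(4N-2)}$, while $n^{-1/2}$ is attainable pointwise. Their theory has been developed by Wu and Yang [14], Wei *et al.* [13] and Le *et al.* [5]. Bayesian counterparts are due to Guha *et al.* [2] and Ohn and Lin [7]. The lower bound in [3] requires moments of ratios whose denominator is a translate of $k$, and this excludes zeros. In optics, Paúr *et al.* [8, 9] observed that zeros of a point spread function increase the Fisher information for the separation of two close sources. That observation is the closest precursor of our results. We know of no earlier determination of the minimax rate for smooth kernels with zeros.

Under Assumption A below, the answer is governed by an index $d$. Apply to $k$ a constant coefficient differential operator of order $2N-1$, and divide the result by $\sqrt k$. Then $d$ is the order of the worst pole, minimized over all such operators and capped at three. Define $\gamma$ by the following table.

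| $d$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\gamma$ | $4N-2$ | $4N-3$ | $4N-5$ | $4N-6$ |

We prove that no estimator and no posterior converges uniformly faster than $n^{-1/\gamma}$. We also prove that $R_n\asymp n^{-1/\gamma}$, always when $d\le1$, and under a non-aliasing condition when $d\ge2$. The case $d=0$ contains the known rate, and the other three are new. If the non-aliasing condition fails, we obtain only the upper bound $n^{-1/(4N-4)}$, and we give an example in which that bound is exact. Within our class of kernels, the Heinrich–Kahn rate is therefore optimal if and only if $d=0$.

The mechanism is as follows. The hardest mixing distributions have clustered atoms. Their mixed densities nearly vanish close to the translated zeros of $k$, so statistics localized there have small variance. A least favourable pair can respond by adjusting its lower moments to cancel the signal at the zeros, and $d$ measures how far this is possible. It can also spend one atom on filling in the zeros, which limits the gain in the exponent to four.

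*Notation.*

- We set $\ell:=2N-1$ and $D:=d/dx$. Polynomials have real coefficients.
- Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $k$, $N$, $L$ and the prior, but not on $n$ or the mixing distributions.
- We write $\nu f:=\int f\,d\nu$. The empirical measure is $\mathbb P_n$, and $\delta_y$ is the point mass at $y$.
- We use $W_1(G,G')=\int|(G-G')(-\infty,y]|\,dy$ and $h^2(G,G'):=\int(\sqrt{p_G}-\sqrt{p_{G'}})^2$.
- A function *vanishes to order $m$* at a point if its derivatives of orders $0,\dots,m-1$ are zero there. This condition is void for $m\le0$.

## 2 Main Results

We first define the index and prove the lower bounds. We then prove the upper bounds, apply them to posterior distributions, and work out examples.

*Assumption A.* The density $k$ is infinitely differentiable. Each point $z$ of its zero set $Z$, which may be empty, has finite exact order $2q_z$, and $\sup_zq_z<\infty$. For some $\eta>0$, distinct zeros are more than $2\eta$ apart and, for every $j$,
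$$\int_{\operatorname{dist}(x,Z)>\eta}\frac{A_j(x)^2}{k(x)}\,dx+\sum_{z\in Z}\frac{A_j(z)^2}{b_z}<\infty,\tag{1}$$
where
$$A_j(x):=\max_{i\le j,\ |u|\le2\eta}|k^{(i)}(x+u)|,\qquad b_z:=\inf_{0<|u|\le2\eta}\frac{k(z+u)}{u^{2q_z}}.$$

This assumption is in force throughout. It holds, for instance, for any density that is a polynomial times a Gaussian. Since $\sum_zb_z\lesssim\int k$, the Cauchy–Schwarz inequality shows that all derivatives of $k$ are integrable, hence bounded. The Lipschitz conditions of [10] follow, and so does strong identifiability, by Theorem 3 of [1].

**Definition 1.** The *index* $d$ is the least $e\in\{0,1,2\}$ for which there is a monic polynomial $H$ of degree $\ell$ such that $H(D)k$ vanishes to order $q_z-e$ at every $z\in Z$. If there is no such $e$, then $d:=3$.

**Definition 2.** Let $d\ge1$. A number $y\ne0$ is an *alias* if, for some polynomial $Q$ of degree at most $\ell-1$, the function $k(\cdot-y)-Q(D)k$ vanishes to order $q_z-d+1$ at every zero with $q_z\le\ell-d$.

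We put $\bar\gamma:=4N-4$ if $d\ge2$ and $[-L,L]$ contains an alias. In all other cases $\bar\gamma:=\gamma$.

### *Least Favourable Pairs*

We replace ordinary finite differences by those attached to exponential B-splines, see [11]. Let $H$ be monic of degree $m$, with complex roots $\lambda_1,\dots,\lambda_m$. For small $\tau>0$, let $\nu_\tau$ be the convolution of the measures $e^{\lambda_iu}1_{[0,\tau]}(u)\,du$. Let $\mu_\tau$ be the convolution of the measures $\delta_0-e^{\lambda_i\tau}\delta_\tau$. Both are real. Since $(D-\lambda)(e^{\lambda u}1_{[0,\tau]})=\delta_0-e^{\lambda\tau}\delta_\tau$, we have
$$k*\mu_\tau=(H(D)k)*\nu_\tau,\qquad \mu_\tau(\mathbb R)=H(0)\,\nu_\tau(\mathbb R).\tag{2}$$
The measure $\nu_\tau$ is carried by $[0,m\tau]$. As $\tau\to0$, its mass and its total variation are both asymptotic to $\tau^m$, and $\mu_\tau\{i\tau\}\to(-1)^i\binom mi$.

**Lemma 1.** *For every small $\tau>0$ there are $G,G'\in\mathcal G_N$ with $W_1(G,G')\ge\tau/2$ and $h^2(G,G')\lesssim\tau^\gamma$.*

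*Proof.* Suppose that $H(0)=0$ and that, for an integer $e\ge0$, the function $H(D)k$ vanishes to order $q_z-e$ at every zero. The positive and negative parts of $\mu_\tau$ then have equal mass. Normalize them to probability measures $G_\tau$ and $G_\tau'$. Their supports are at distance $\tau$, so $W_1(G_\tau,G_\tau')\ge\tau$. Moreover,
$$p_{G_\tau}(x)+p_{G'_\tau}(x)\gtrsim k(x)+k(x-\tau).$$

We use the bound $h^2\le\int(p-p')^2/(p+p')$. By (1) and (2), the region $\operatorname{dist}(x,Z)>\eta$ contributes $O(\tau^{2m})$. At $x=z+u$ with $|u|\le\eta$, Taylor's formula and (2) give, for a fixed large $j$,
$$|p_{G_\tau}-p_{G_\tau'}|\lesssim\tau^mA_j(z)(|u|+\tau)^{q_z-e},\qquad p_{G_\tau}+p_{G_\tau'}\gtrsim b_z(|u|+\tau)^{2q_z}.$$
Summing over $z$ by (1), we get
$$h^2(G_\tau,G_\tau')\lesssim\tau^{2m}\Big(1+\int_0^\eta(u+\tau)^{-2e}du\Big)\lesssim\tau^{2m-(2e-1)_+}.\tag{3}$$

If $d\le2$, take $e=d$ and $H$ as in Definition 1. Its constant term can be removed, because $k$ vanishes to order $2q_z$. Both measures have $N$ atoms, and (3) is the assertion.

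If $d=3$, take $H(D)=D^{\ell-2}$, so that $G_\tau$ and $G_\tau'$ have $N-1$ atoms each. With $a:=\min(\eta,L)$, set $G:=(G_\tau+\delta_a)/2$ and $G':=(G_\tau'+\delta_a)/2$. At $x=z+u$ with $|u|\le\eta$ we now have
$$p_G+p_{G'}\gtrsim b_z\big(u^{2q_z}+(u-a)^{2q_z}\big)\gtrsim b_z,\qquad |p_G-p_{G'}|\lesssim\tau^{\ell-2}A_\ell(z).$$
The remaining region is treated as before. Hence $h^2(G,G')\lesssim\tau^{2\ell-4}=\tau^{4N-6}$. $\square$

### *Minimax Rates in the Kantorovich Metric*

For a signed measure $\nu$, put $S_m(\nu):=\max_{0\le j\le m}|\int t^jd\nu(t)|$. The next lemma is a variant of moment comparison by polynomial interpolation, an idea that we take from Wu and Yang [14].

**Lemma 2.** *Let $\nu$ be a signed measure carried by at most $m+1$ points of $[-B,B]$.*

*(a) For smooth $\phi$, we have $|\nu\phi|\le C(m,B)\,S_m(\nu)\max_{j\le m}\sup_{[-B,B]}|\phi^{(j)}|$.*

*(b) Let $|c|\le B$, $0<\tau\le\rho\le1$ and $0\le m'\le m$. If $\nu$ has no atom in $(c-\tau,c+\tau)$ and at most $m'+1$ atoms in $(c-\rho,c+\rho)$, then*
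$$\tau^{m'}|\nu(-\infty,c]|\le C(m,B,\rho)\,S_m(\nu).$$

*Proof.* (a) Replace $\phi$ by its interpolating polynomial at the atoms. This polynomial has degree at most $m$. Its Newton coefficients are divided differences, which are bounded by $\sup|\phi^{(j)}|/j!$.

(b) Take a smooth function that equals $1_{(-\infty,c]}$ outside $(c-\tau,c+\tau)$ and has $j$th derivative $O(\tau^{-j})$. Its interpolating polynomial $Q$ at the atoms in $(c-\rho,c+\rho)$ has coefficients $O(\tau^{-m'})$; put $Q=0$ if there are no such atoms. Let $\zeta$ be a smooth cutoff supported in $(c-\rho,c+\rho)$ and equal to one on $[c-\rho/2,c+\rho/2]$. The smooth function $\zeta Q+(1-\zeta)1_{(-\infty,c]}$ agrees with $1_{(-\infty,c]}$ at every atom. Apply (a) to it. $\square$

For a bounded function $f$ that is not almost everywhere zero, define
$$\Delta_f:=\frac{|P_Gf-P_{G'}f|}{\sqrt{P_Gf^2}+\sqrt{P_{G'}f^2}}.$$
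The Cauchy–Schwarz inequality gives $\Delta_f\le h(G,G')$. We shall use two kinds of test functions.

*Global test functions.* Choose $0<\theta\le1/L$ so that the Fourier transform of $k$ has no zero on $[0,\ell\theta]$. Let $\mathcal F_0$ consist of $\cos(j\theta x)$ and $\sin(j\theta x)$ for $1\le j\le\ell$. Write $\mu:=G-G'$. The integrals $\int e^{ij\theta y}d\mu(y)$, $|j|\le\ell$, are then $O(\max_{\mathcal F_0}\Delta_f)$, and so are the integrals $\int\sin^j(\theta y)\,d\mu(y)$, $0\le j\le\ell$. Apply Lemma 2(a) to the image of $\mu$ under $y\mapsto\sin\theta y$, with $\phi$ a power of $\theta^{-1}\arcsin$. This gives
$$S_\ell(G-G')\lesssim\max_{f\in\mathcal F_0}\Delta_f .\tag{4}$$

The other test functions come from the dual form of Definitions 1 and 2.

**Lemma 3.** *Let $d\ge1$, and let $V$ be the linear span of the functions*
$$y\mapsto k^{(s)}(z-y),\qquad z\in Z,\quad q_z\le\ell-d,\quad0\le s\le q_z-d.\tag{5}$$
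*There is $\Phi\in V$ such that*
$$\Phi(y)=y^\ell+O(|y|^{\ell+1})\quad\text{as }y\to0.\tag{6}$$
*A number $y\ne0$ is an alias if and only if every such $\Phi$ vanishes at $y$. In particular, some neighborhood of zero contains no alias.*

*Proof.* Put $\Lambda_i\Phi:=\Phi^{(i)}(0)$, and let $V_0\subseteq V$ be the common kernel of $\Lambda_0,\dots,\Lambda_{\ell-1}$. A linear functional on $V$ vanishes on $V_0$ exactly when it is a combination of these $\ell$ functionals. On the function (5), $\Lambda_i$ takes the value $(-1)^ik^{(s+i)}(z)$.

Suppose that $\Lambda_\ell$ vanished on $V_0$. Then, for some monic $H$ of degree $\ell$, the function $H(D)k$ would vanish to order $q_z-d+1$ at all zeros with $q_z\le\ell-d$. At the other zeros it vanishes to order $2q_z-\ell\ge q_z-d+1$ in any case. This contradicts the definition of $d$, and (6) follows.

In the same way, evaluation at $y$ vanishes on $V_0$ exactly when $y$ is an alias. The functions in $V$ that satisfy (6) span $V_0$, which completes the proof. $\square$

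*Local test functions.* Let $d\ge1$. Put $L':=L$ if $[-L,L]$ contains no alias. Otherwise choose $L'>0$ so that $[-L',L']$ contains none. By Lemma 3 and compactness, there is a finite set $\mathcal V\subset V$ of functions satisfying (6) such that
$$\max_{\Phi\in\mathcal V}|\Phi(y)|\gtrsim|y|^\ell,\qquad|y|\le L'.\tag{7}$$

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. For $\Phi=\sum a_{z,s}k^{(s)}(z-\cdot)\in\mathcal V$, $\xi\in\mathbb R$, $0<r\le1$ and $0\le j\le\ell$, define
$$f_{\Phi,j}(x):=\sum_{z,s}a_{z,s}(-1)^sr^{-\ell-s-1}\varphi^{(s+\ell-j)}\Big(\frac{x-\xi-z}r\Big).$$
Let $\mathcal F_{\xi,r}$ consist of these functions and the indicators of the intervals $J_z:=[\xi+z-r,\xi+z+r]$, for the finitely many zeros involved. Its cardinality is bounded independently of $\xi$ and $r$.

Integration by parts gives
$$\int f_{\Phi,j}(x)\,k(x-\xi-rt)\,dx=T_{\Phi,j}(t):=r^{-j}\int\varphi(u)\,\Phi^{(\ell-j)}\big(r(t-u)\big)\,du.\tag{8}$$
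Let $U_j(t):=(\ell!/j!)\int\varphi(u)(t-u)^jdu$, a polynomial of exact degree $j$. By (6),
$$T_{\Phi,j}-U_j=O(r)\quad\text{in }C^\ell[-B,B],\text{ for every fixed }B.\tag{9}$$
Since $|\Phi^{(\ell-j)}(y)|\lesssim|y|^j$, we also have, for all $t$,
$$|T_{\Phi,j}(t)|\lesssim(1+|t|)^j,\qquad|T_{\Phi,\ell}(t)-r^{-\ell}\Phi(rt)|\lesssim(1+|t|)^{\ell-1}.\tag{10}$$

A *scale* is a number $r_02^{-i}$ with $i\ge0$ an integer. The constant $r_0\le\min(1,L'/2)$ is chosen in the next proof. For $d=0$ we take $r_0=1$.

**Proposition 1.** *Let $G\ne G'$ belong to $\mathcal G_N$, and put $W:=W_1(G,G')$. Then at least one of the following holds.*

*(a) $\max_{\mathcal F_0}\Delta_f^2\gtrsim W^{\bar\gamma}$.*

*(b) We have $d\ge1$, and there are a scale $r\gtrsim W$ and a point $\xi\in r\mathbb Z$, at distance at most $3r$ from each of the two supports, such that*
$$\max_{f\in\mathcal F_{\xi,r}}\Delta_f^2\gtrsim\frac{W^{\bar\gamma}}{r+W/r}.$$

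*Proof. Step 1: choice of the scale.* Call the points of the union of the two supports *nodes*. There are at most $2N$ of them. Some interval between consecutive nodes contributes at least $W/\ell$ to the integral defining $W$. Let $c$ be its midpoint, let $\tau$ be the largest scale not exceeding half its length, and put $w:=|\mu(-\infty,c]|\le1$. Then $w\tau\gtrsim W$, so that
$$w\tau^m\gtrsim W^m,\qquad1\le m\le\ell.\tag{11}$$
If $d=0$, assertion (a) follows from (4), (11) and Lemma 2(b) with $m'=\ell$. From now on let $d\ge1$.

Let $r\ge\tau$ be the largest scale for which $(c-r,c+r)$ contains at most $2N-2$ nodes. If $r=r_0$, the same argument with $m'=\ell-2$ and $\rho=r_0$ gives $\max_{\mathcal F_0}\Delta_f^2\gtrsim W^{4N-6}$, which implies (a).

Otherwise, put $\xi:=r\lfloor c/r\rfloor\in\mathcal Y$. By maximality of $r$, the interval $[\xi-3r,\xi+3r]$ contains at least $2N-1$ nodes. It therefore meets both supports and contains one of them, say that of $G$. At most one atom $y_*$ of $G'$ lies outside it.

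Suppose that $|y_*-\xi|>L'$. Then $[-L,L]$ contains an alias, so $\bar\gamma\ge4N-4$. Also $|y_*-c|>r_0$, so Lemma 2(b) applies with $m'=\ell-1$ and $\rho=r_0$. This gives $\max_{\mathcal F_0}\Delta_f^2\gtrsim W^{4N-4}$, and (a) holds again. We may thus assume that all nodes are within $L'$ of $\xi$.

*Step 2: the signal.* Let $\nu$ be the image of $\mu$ under $y\mapsto(y-\xi)/r$. By (8),
$$M:=\max_{\Phi,j}|(P_G-P_{G'})f_{\Phi,j}|=\max_{\Phi,j}|\nu T_{\Phi,j}|.$$
We claim that
$$w(\tau/r)^{\ell-2}\lesssim M.\tag{12}$$

Let $B>3$ be a large constant. Suppose first that $\nu=\nu_0-w_*\delta_{t_*}$ with $|t_*|>B$. Then $\nu_0$ has at most $\ell$ atoms, all in $[-3,3]$. Put $S:=S_{\ell-1}(\nu_0)$. By (7) and (10), for $B$ large, some $\Phi\in\mathcal V$ satisfies $|T_{\Phi,\ell}(t_*)|\gtrsim|t_*|^\ell$. Lemma 2(a) and (9) then give
$$w_*|t_*|^\ell\lesssim M+|\nu_0T_{\Phi,\ell}|\lesssim M+S.$$
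Using (9), (10) and Lemma 2(a) for $j\le\ell-1$, we obtain
$$S\lesssim\max_{j\le\ell-1}|\nu_0U_j|\lesssim M+rS+w_*|t_*|^{\ell-1}\lesssim M+(r_0+B^{-1})S.$$
The constants in these two displays depend on neither $B$ nor $r_0$. Fixing $B$ large and then $r_0$ small yields $S+w_*\lesssim M$. Lemma 2(b), applied to $\nu_0$ with $\rho=1$ and $m'=\ell-2$, gives $w\lesssim w_*+(r/\tau)^{\ell-2}S$. This proves (12) in the present case.

Suppose next that $\nu$ is carried by $[-B,B]$. Then (9) and Lemma 2(a) give $S_\ell(\nu)\lesssim M+r_0S_\ell(\nu)$. Decreasing $r_0$ if necessary, we get $S_\ell(\nu)\lesssim M$. Again (12) follows from Lemma 2(b).

*Step 3: the noise.* Put $\kappa:=\ell-d+1/2$ and $\Delta:=\max_{\mathcal F_{\xi,r}}\Delta_f$. We show that
$$\Delta\gtrsim(W/r)^{\ell-2}r^\kappa.\tag{13}$$
Since $W\lesssim r$, we may assume that $\Delta\le r^\kappa$. The support of $G$ is within $3r$ of $\xi$, so $P_G(J_z)\lesssim r^{2q_z+1}$. The indicator of $J_z$ belongs to $\mathcal F_{\xi,r}$, and $q_z+1/2\le\kappa$ by (5). Therefore
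$$\sqrt{P_{G'}(J_z)}\le\sqrt{P_G(J_z)}+\Delta\lesssim r^{q_z+1/2}.$$
Since $s\le q_z-d$, the norm of $f_{\Phi,j}$ in both $L^2(P_G)$ and $L^2(P_{G'})$ is at most a multiple of
$$\max_{z,s}r^{-\ell-s-1+q_z+1/2}\le r^{-\kappa}.$$
Thus $M\lesssim\Delta r^{-\kappa}$, and (13) follows from (11) and (12).

Inequality (13) reads $\Delta^2\gtrsim W^{4N-6}r^{5-2d}$. For $d=1,2$ the right side is at least a multiple of $W^\gamma\,r/W$. For $d=3$ it equals $W^\gamma/r$. Since $\gamma\le\bar\gamma$, assertion (b) holds. $\square$

**Theorem 1.** *Under Assumption A,*
$$W_1(G,G')^{\bar\gamma}\lesssim h^2(G,G')\quad\text{for all }G,G'\in\mathcal G_N,\tag{14}$$
*and*
$$n^{-1/\gamma}\lesssim R_n\lesssim n^{-1/\bar\gamma}.$$
*In particular, $R_n\asymp n^{-1/\gamma}$ if $d\le1$ or if $[-L,L]$ contains no alias. The latter condition holds for all sufficiently small $L$.*

*Proof.* Inequality (14) follows from Proposition 1, because $\Delta_f\le h$ and $r+W/r\lesssim1$.

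For the lower bound, take the pair in Lemma 1 with $\tau$ a small multiple of $n^{-1/\gamma}$. Then
$$\|P_G^n-P_{G'}^n\|_{\rm TV}\le\sqrt n\,h(G,G')\le1/2,\tag{15}$$
and Le Cam's two-point argument [6] gives $R_n\gtrsim\tau$.

For the upper bound we use a minimum distance estimator. It is based on test functions, as in [13], but these are localized at the candidate and standardized under it. Put $\varepsilon:=n^{-1/\bar\gamma}$ and
$$\chi_n(G):=\sum_{f\in\mathcal F_0}\frac{(\mathbb P_nf-P_Gf)^2}{P_Gf^2}+\sum_{r\ge\varepsilon}\Big(r+\frac\varepsilon r\Big)\sum_\xi\sum_{f\in\mathcal F_{\xi,r}}\frac{(\mathbb P_nf-P_Gf)^2}{P_Gf^2}.$$
Here $r$ runs over scales, and $\xi$ runs over the at most $7N$ points of $r\mathbb Z$ at distance at most $3r$ from the support of $G$. The second sum is omitted if $d=0$. Under $P_G$, each fraction has mean at most $1/n$. The weights $r+\varepsilon/r$ sum to at most four. Hence
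$$E_G\chi_n(G)\lesssim1/n.\tag{16}$$

Let $W=W_1(G,G')\ge C\varepsilon$, with $C\ge1$ so large that the scale in Proposition 1(b) is at least $\varepsilon$. For any $f$, the quantity $\Delta_f^2$ is at most twice the sum of the corresponding fractions for $G$ and $G'$. Also $(r+\varepsilon/r)/(r+W/r)\ge\varepsilon/W$. In either case of Proposition 1, it follows that
$$\chi_n(G)+\chi_n(G')\gtrsim\varepsilon W^{\bar\gamma-1}\ge\frac{W}{n\varepsilon}.$$
Consequently, for all $G,G'\in\mathcal G_N$,
$$W_1(G,G')\lesssim\varepsilon\,\big[1+n\chi_n(G)+n\chi_n(G')\big].\tag{17}$$

Enumerate the elements of $\mathcal G_N$ with rational atoms and weights. Let $\hat G$ be the first one at which $\chi_n$ is within $1/n$ of its infimum over this list. A sufficiently small perturbation of the atoms and positive weights of $G$ adds no term to $\chi_n(G)$, and each term is continuous. Hence $\chi_n(\hat G)\le\chi_n(G)+1/n$ for every $G\in\mathcal G_N$. Now (16) and (17) give $E_GW_1(\hat G,G)\lesssim\varepsilon$. $\square$

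We make two comments on Theorem 1.

- The gain does not come from differences between supports. All the laws $P_G$ are mutually absolutely continuous.
- The gain cannot be obtained by inverting a Kolmogorov or total variation bound of order $n^{-1/2}$, which is the route taken in [1, 3, 4, 10]. Indeed, (2) with $H(D)=D^\ell$ gives pairs in $\mathcal G_N$ with $W_1\ge\tau$ and $\|p_G-p_{G'}\|_1\lesssim\tau^{2N-1}$, whatever the zeros of $k$.

### *Uniform Posterior Concentration*

Consider a prior $\Pi$ on $\mathcal G_N$ such that, for some $a>0$,
$$\inf_{G_0\in\mathcal G_N}\Pi\big(W_1(G,G_0)\le\varepsilon\big)\gtrsim\varepsilon^a,\qquad0<\varepsilon\le1.\tag{18}$$
This is a uniform version of the conditions on the prior in Proposition 1 of [10]. It holds for Dirichlet weights with any fixed positive parameters, combined with independent atoms whose density is bounded away from zero on $\mathcal Y$. Let $G_n^B$ denote the posterior mean of $G$.

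**Theorem 2.** *Under Assumption A and (18), for a sufficiently large constant $M$ and all $n\ge2$,*
$$\sup_{G_0\in\mathcal G_N}E_{G_0}\Pi\big(W_1(G,G_0)>M(\log n/n)^{1/\bar\gamma}\mid X^{(n)}\big)\lesssim n^{-2},$$
$$\sup_{G_0\in\mathcal G_N}E_{G_0}W_1(G_n^B,G_0)\lesssim(\log n/n)^{1/\bar\gamma}.$$
*Conversely, there is $c>0$ such that every sequence of priors $\Pi_n$ satisfies*
$$\sup_{G_0\in\mathcal G_N}E_{G_0}\Pi_n\big(W_1(G,G_0)\ge cn^{-1/\gamma}\mid X^{(n)}\big)\ge1/4.$$

*Proof.* We work with $L^1$-neighborhoods, which avoids bounding likelihood ratios near the zeros. Note that $\|p_G-p_{G'}\|_1\le\|k'\|_1W_1(G,G')$. For $E\subseteq\mathcal G_N$, put
$$I_n(E):=\int_E\prod_{i=1}^n\frac{p_G}{p_{G_0}}(X_i)\,\Pi(dG).$$

Let $\mathcal U:=\{G:W_1(G,G_0)\le n^{-3}\}$. The ratio $I_n(\mathcal U)/\Pi(\mathcal U)$ is the density, relative to $P_{G_0}^n$, of a law at $L^1$-distance $O(n^{-2})$ from $P_{G_0}^n$. Outside an event of probability $O(n^{-2})$, we therefore have $I_n(\mathcal G_N)\ge\Pi(\mathcal U)/2\gtrsim n^{-3a}$.

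For the numerator we use Walker's square root argument [12]. Partition $\{G:h^2(G,G_0)>K\log n/n\}$ into $O(n^{2N})$ sets $E$ of $W_1$-diameter at most $1/n$. Every mixture of densities from $E$ is within Hellinger distance $O(n^{-1/2})$ of a member of $E$. For $K$ large, its Hellinger affinity with $p_{G_0}$ is thus at most $1-K\log n/(8n)$.

When $\Pi(E)>0$, the ratio $I_{i+1}(E)/I_i(E)$ is such a mixture divided by $p_{G_0}$, evaluated at $X_{i+1}$. Successive conditioning gives $E_{G_0}\sqrt{I_n(E)}\le n^{-K/8}$. Bounding each posterior probability by its square root, we obtain
$$E_{G_0}\Pi\big(h^2(G,G_0)>K\log n/n\mid X^{(n)}\big)\lesssim n^{-2}+n^{2N+3a/2-K/8}.\tag{19}$$
The first assertion follows from (14) on taking $K$ large. The second follows because $W_1(\cdot,G_0)$ is convex and bounded.

For the converse, take the pair used in (15). The open $W_1$-balls of radius $\tau/4$ around its two members are disjoint, so the posterior probabilities of their complements sum to at least one. By (15), the expectations of these probabilities, each under the corresponding member, sum to at least $1/2$. $\square$

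Zeros also improve the pointwise exponent $1/4$ of [10] at the homogeneous model, for all these priors.

**Corollary 1.** *Under the conditions of Theorem 2, suppose that $q_z=1$ for some $z\in Z$ and that $G_0=\delta_{y_0}$. Then, for $M$ large,*
$$\Pi\big(W_1(G,G_0)>M(\log n/n)^{1/3}\mid X^{(n)}\big)\to0\quad\text{almost surely}.$$
*If $0<y_0<L$ and $\tau$ is a small multiple of $n^{-1/3}$, no estimator has risk $o(n^{-1/3})$ at both $G_0$ and $(\delta_{y_0-\tau}+\delta_{y_0+\tau})/2$.*

*Proof.* Write $h=h(G,G_0)$. By (4), $\int(y-y_0)^2dG\lesssim h$. With $v:=\int_{|y-y_0|\le\eta}(y-y_0)^2dG$, this gives $W_1(G,G_0)\lesssim\sqrt v+h$.

Let $J$ be the interval with centre $y_0+z$ and radius $r=\beta\sqrt v$, where $0<\beta\le1$. Then $P_G(J)\ge2b_zrv$, whereas $P_{G_0}(J)\lesssim r^3=\beta^2rv$. For a small fixed $\beta$ we obtain $h^2\gtrsim v^{3/2}$. Hence $W_1(G,G_0)\lesssim h^{2/3}$, and the first assertion follows from (19) and the Borel–Cantelli lemma.

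For the second assertion, apply (3) with $H(D)=D^2$ and $e=1$, translate the resulting pair, and use the two-point argument. $\square$

### *Examples*

The powers of the Fejér kernel exhibit all four exponents when $N\ge4$.

**Corollary 2.** *Let $k(x)\propto(\sin x/x)^{2q}$ for an integer $q\ge1$. For every $L>0$ and $N\ge2$, we have $R_n\asymp n^{-1/\gamma}$, with*
$$d=\min\{3,\ q,\ (2N-1-q)_+\}.$$
*Thus the rate is $n^{-1/(4N-3)}$ for $q=1$, it is $n^{-1/(4N-5)}$ for $q=2$ and $N\ge3$, and it is $n^{-1/(4N-6)}$ for $q=3$ and $N\ge4$.*

*Proof.* The zeros are the points $\pi m$ with $m$ a nonzero integer, and $q_z=q$. Take $\eta=1$. We have $A_j(x)\lesssim(1+|x|)^{-2q}$ and $b_z\asymp|z|^{-2q}$. Also $k(x)\gtrsim(1+|x|)^{-2q}$ when $\operatorname{dist}(x,Z)>1$. So Assumption A holds.

Let $H$ be monic of degree $\ell$. If $\ell<2q$, then $H(D)k$ has exact order $2q-\ell$ at every zero. Suppose that $\ell>2q$. By Leibniz's rule, $k^{(i)}(\pi m)$ is zero for $i<2q$, and is a polynomial in $1/m$ of exact degree $i$ for $i\ge2q$. Hence $H(D)k(\pi m)$ is a nonzero polynomial in $1/m$, and cannot vanish for all $m$. The formula for $d$ follows.

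If $d\ge1$, then $d\le q\le\ell-d$. An alias $y$ would therefore make $k(\pi m-y)$ a polynomial in $1/m$ on the nonzero integers. For $y\notin\pi\mathbb Z$, this sequence is a nonzero multiple of $(\pi m-y)^{-2q}$, a rational function with a pole away from the origin. For $y\in\pi\mathbb Z\setminus\{0\}$, it is nonzero for exactly one $m$. Neither is such a polynomial. There are thus no aliases, and Theorem 1 applies. $\square$

The case $q=1$ is the diffraction pattern of a slit. Two incoherent point sources with unknown positions and relative intensities can therefore be recovered from $n$ photons at the minimax rate $n^{-1/5}$, against $n^{-1/6}$ for a Gaussian profile.

A zero does not always help. For $k(x)\propto x^2e^{-x^2}$ we have $k^{(\ell)}(0)=0$, so $d=0$ for every $N$.

Finally, the condition on aliases cannot be removed from Theorem 1. The minimax exponent can even depend on the length of the parameter interval.

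**Proposition 2.** *Let $N=3$. There is a kernel satisfying Assumption A, with $d=2$, for which $R_n\asymp n^{-1/7}$ when $L$ is small and $R_n\asymp n^{-1/8}$ when $L\ge3$.*

*Proof.* Choose a smooth density that is a multiple of $e^{-x^2}$ outside a compact set and whose only zeros are $0$ and $1$, both of order four. Require also that, for some $b>0$,
$$k^{(4)}(z)=k(z-2)=b,\qquad k^{(5)}(z)=k'(z-2)=bz,\qquad z\in\{0,1\}.$$
These conditions prescribe finitely many derivatives at four distinct points. Such a density is obtained by a partition of unity, followed by normalization.

If $H(\lambda)=\lambda^5+a_4\lambda^4+\cdots$, then $H(D)k(z)=b(z+a_4)$, which cannot vanish at both zeros. Hence $d=2$. Theorem 1 gives the assertion for small $L$, and it gives $R_n\lesssim n^{-1/8}$ for every $L$.

Now let $L\ge3$. The function $g:=k^{(4)}+k-k(\cdot-2)$ vanishes to order two at both zeros. Use (2) with $H(\lambda)=\lambda^4+1$, and put
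$$v:=\nu_\tau(\mathbb R)\sim\tau^4,\qquad\bar u:=v^{-1}\int u\,d\nu_\tau(u)=O(\tau).$$
The measure $\mu:=\mu_\tau-v\delta_{2+\bar u}$ has total mass zero, three positive atoms and three negative atoms. Its normalized positive and negative parts $G,G'\in\mathcal G_3$ satisfy $W_1(G,G')\ge\tau$. A Taylor expansion about $\bar u$ gives
$$k*\mu(x)=g*\nu_\tau(x)+O\big(\tau^6A_2(x-2)\big).$$

At $x=z+u$ with $|u|\le\eta$, we therefore have $|p_G-p_{G'}|\lesssim\tau^4(|u|+\tau)^2$ and $p_G+p_{G'}\gtrsim(|u|+\tau)^4$. The rest of the line contributes $O(\tau^8)$ to $\int(p_G-p_{G'})^2/(p_G+p_{G'})$, because the tails are Gaussian. Thus $h^2(G,G')\lesssim\tau^8$, and the two-point argument gives $R_n\gtrsim n^{-1/8}$. $\square$
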